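# On the Computational Cost of Universality Over Intersymbol Interference Channels with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we ask how much of the symmetric information rate (SIR) of an ISI channel with erasures can be attained by a universal scheme, whose receiver is handed the impulse response and has $T$ operations in total. Let a filter output have entropy of order $b$, let the other channel parameters be polynomial in $b$, and let $T$ lie between a fixed polynomial in $b$ and $2^b$. We construct a randomly scrambled code and a lattice receiver that deliver $\sqrt{b\log T}$ bits per unerased output, up to logarithmic factors. They work for every integer filter that is no longer than the mean spacing of the unerased outputs. For random taps of $b$-bit precision, with or without Gaussian noise, we obtain the same rate with longer filters, until it saturates at one. Under an exponential hardness assumption for learning with errors (LWE), no universal scheme does better by more than logarithmic factors. Under the weaker assumption that LWE with subexponential modulus is hard for polynomial-size circuits, we exhibit random channels, with almost all outputs erased, whose SIR tends to one while every universal scheme of polynomial complexity has vanishing rate. On the same channels, a polynomial-size receiver designed offline for the particular filter attains a rate tending to one.

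## I. Introduction

A single spatially coupled LDPC ensemble can approach capacity on all binary memoryless symmetric channels of a given capacity [1]. The analogous property for intersymbol interference (ISI) channels, with the symmetric information rate (SIR) in place of capacity, was put forward in [2]. Threshold saturation was proved for a class of ISI channels with erasures in [3], and Reed–Muller codes were recently shown to achieve the SIR of primitive finite-state channels [4]. Mashauri, Graell i Amat, and Lentmaier [5] computed exact detector transfer functions for three ISI channels with erasures and observed that one code approaches the SIR of all three. They also proposed comparing channels through the entropy of a filter output.

In these works the channel memory $\nu$ is a constant. The BCJR detector has $2^\nu$ states, so a universal code need not come with an affordable universal receiver. Hardness results for detection [6] and regression [7] do not settle the matter, because the code designer is free to avoid the hard inputs. Computational versions of Shannon's theory go back to Yao [8], and the complexity of achieving the capacity of a given classical channel is raised in [9, Sec. 9.3]. The closest result we know is [10], which separates computational from unbounded capacity for quantum dephasing channels built from pseudorandom distributions.

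In this paper, we study the trade-off between rate and complexity for the erasure model of [5]. Suppose that a filter output has entropy of order $b$, and that the filter is no longer than the mean spacing of the unerased outputs. The SIR then amounts to order $b$ bits per unerased output. We show that a universal scheme of complexity $T$ can deliver

$$\sqrt{b\log T}\quad\text{bits per unerased output},\tag{1}$$

up to logarithmic factors, for every such filter with integer taps of polynomial length (Theorem 1). For random taps we extend this to longer filters and to additive white Gaussian noise (AWGN) (Theorem 2). We then prove that (1) is optimal up to logarithmic factors, over all codes, under an exponential hardness assumption for learning with errors (LWE) (Theorem 3). For polynomial $T$, a polynomial hardness assumption suffices to fix the exponent $1/2$. The loss is a cost of universality: a polynomial-size receiver built for one filter, with unlimited offline effort, recovers $b$ bits up to logarithmic factors.

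The converse uses the lossy-function method of [11], with LWE matrices as in [12]. Like [10], it replaces a channel by an indistinguishable one of different capacity. The receiver for random taps uses the subset-sum algorithm of [13], [14]. The main new ingredient is a detector for arbitrary integer filters, together with an inequality that bounds the output entropy by roughly the square of the information this detector extracts.

The results are asymptotic. The gaps they exhibit occur for long, high-precision filters with most outputs erased. We make no hardness claim for a fixed erasure probability or for AWGN without erasures.

## II. System Model

A frame $x_1,\ldots,x_n\in\{\pm1\}$ enters a filter $\boldsymbol h=(h_0,\ldots,h_\nu)$ with output

$$z_t=\sum_{i=0}^{\nu}h_ix_{t-i},$$

where $x_t=+1$ for $t\le0$. Each output is erased independently with probability $\varepsilon$. An unerased output is $y_t=z_t$ or, with AWGN, $z_t$ plus an independent standard Gaussian variable. We write

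$$N=\nu+1,\qquad p=1-\varepsilon,\qquad p'=\min\{p,1/N\}.$$

For independent uniform inputs, $H(Z)$ is the entropy of one filter output, and $I_{\rm s}=\lim_n I(X^n;Y^n)/n$ is the SIR. Logarithms are binary.

We fix a constant $A\ge2$ and let an integer $b$ grow, with $b\le N\le b^A$ and $p\ge b^{-A}$. All statements are for sufficiently large $b$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A$ and, in the converse, on the constants in the hardness assumption. We consider three sets of channels.

- **Class $\mathcal F$:** all filters with integer taps of at most $b^A$ bits and $H(Z)\ge b/2$, without AWGN.
- **Ensemble U:** independent taps uniform on $\{0,\ldots,2^b-1\}$, without AWGN.
- **Ensemble G:** independent $\mathcal N(0,4^b)$ taps, with AWGN.

In both ensembles, $\bar h_i=\lfloor h_i\rfloor$ takes each value with probability at most $2^{-b}$.

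A scheme sends $K\ge8$ uniform bits in one frame and has rate $R=K/n$. Its error probability is the frame error probability, averaged over the taps in the case of an ensemble. The two ends may share a random string independent of the channel and the message.

In a *universal scheme of complexity $T$*, the receiver is a Boolean circuit of size at most $T$, inputs included. It reads $\boldsymbol h$, $\boldsymbol y$, and the shared string, with real numbers accessed through their binary digits. The encoder is either an arbitrary map that does not depend on $\boldsymbol h$, or a circuit of size at most $T$ that may read $\boldsymbol h$. The circuits may depend on $b,N,\varepsilon$, but not on $\boldsymbol h$. Thus $T$ includes all work spent adapting to the channel.

A *tailored* receiver is instead a circuit that may depend on $\boldsymbol h$ in any way. All encoders constructed below have polynomial size and ignore $\boldsymbol h$.

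## III. Information Rates and Lattice Decoding

We first relate the SIR to the output entropy.

**Lemma 1.**

(a) Without AWGN, every filter satisfies $p'H(Z)/e\le I_{\rm s}\le pH(Z)$.

(b) In both ensembles, with probability at least $1-1/b$,
$$I_{\rm s}\ge1-\varepsilon^b-Cp\log b.$$
In Ensemble U, the filter belongs to $\mathcal F$ on the same event.

*Proof.* Let $\xi_0,\xi_1,\ldots$ be independent uniform signs, let $S_i=\sum_{j\le i}h_j\xi_j$, and let $W$ be the noise, possibly zero. Put $I_i=I(\xi_i;S_i+W)\in[0,1]$. The chain rule gives
$$\sum_{j\le i}I_j=I(\xi_0,\ldots,\xi_i;S_i+W).$$

Expand $I(X^n;Y^n)=\sum_tI(X_t;Y^n|X^{t-1})$. In term $t$, keep only the first unerased output at or after time $t$. Its lag is $i$ with probability $p\varepsilon^i$, so
$$I_{\rm s}\ge\sum_{i\le\nu}p\varepsilon^iI_i.\tag{2}$$

Further erasures cannot increase the SIR, so (2) also holds with $p'$ and $1-p'$ in place of $p$ and $\varepsilon$. Since $(1-p')^\nu\ge1/e$, the lower bound in (a) follows. The upper bound follows from subadditivity of entropy, given the erasure pattern.

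For (b), let $\bar S=\sum_{j<b}\bar h_j\xi_j$. Averaged over the taps, the collision probability of $\bar S$ is at most $2\cdot2^{-b}$. By Markov's inequality, $H(\bar S)\ge b-\log(2b)$ with probability at least $1-1/b$. In Ensemble U, this gives $H(Z)\ge H(\bar S)\ge b/2$.

The integer $\lfloor S_{b-1}+W\rfloor-\bar S$ has second moment $O(b)$, and hence entropy $O(\log b)$. Therefore $\sum_{i<b}I_i\ge b-C\log b$, and (2) gives the claim. ∎

Let $\lambda_1(L)$ be the length of a shortest nonzero vector of a lattice $L$. We use two known facts.

1. There is an absolute constant $c_1$ with the following property. For every integer $\beta\ge2$, block reduction finds, in a rational lattice of rank $d$, a nonzero vector of length at most $\gamma(d)\lambda_1(L)$, where
$$\gamma(d)=\lceil\beta^{c_1d/\beta}\rceil .$$
Its running time is $2^{O(\beta)}$ times a polynomial in the input length [15]–[17].
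2. The dual of a lattice of rank $d$ contains $d$ linearly independent vectors of length at most $d/\lambda_1(L)$ [18].

The next lemma is standard. Part (a) is Kannan's embedding [19].

**Lemma 2.** Let $L$ be a rational lattice of rank $d$. Suppose we are given a rational vector $\boldsymbol y=\boldsymbol w+\boldsymbol e$, with $\boldsymbol w\in L$ and $\|\boldsymbol e\|\le\rho$, where $\rho\ge1$.

(a) If $\lambda_1(L)>4\rho^2\gamma(d+1)$, one call to block reduction finds $\boldsymbol e$.

(b) If $\lambda_1(L)>2d\rho$, then $\boldsymbol e$ can be found in polynomial time, using stored data of polynomial size that depend only on $L$.

*Proof.* (a) The lattice generated by $L\times\{0\}$ and $(\boldsymbol y,1)$ consists of the vectors $(\boldsymbol w'+z\boldsymbol e,z)$ with $\boldsymbol w'\in L$ and $z\in\mathbb Z$. It contains $(\boldsymbol e,1)$. Block reduction therefore returns a nonzero such vector of length at most $2\rho\gamma(d+1)$. Then $\|\boldsymbol w'\|\le4\rho^2\gamma(d+1)$, which forces $\boldsymbol w'=0$ and $z\ne0$. Dividing by $z$ gives $\boldsymbol e$.

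(b) Store the dual vectors from Fact 2. They are short vectors of a rational lattice with a polynomial-size basis, so they have polynomial size. Each has inner product smaller than $1/2$ in magnitude with $\boldsymbol e$. Rounding their inner products with $\boldsymbol y$ gives $d$ independent linear equations for $\boldsymbol w$. ∎

## IV. A Universal Receiver for ISI Channels with Erasures

In this section the filter is arbitrary, and many input patterns may produce the same output.

**Theorem 1.** For $b^C\le T\le2^b$, there is a universal scheme of complexity $T$, using a shared random scrambler, that has error probability at most $1/N$ on every filter in $\mathcal F$ and rate
$$R\ge c\,p'\,\frac{\sqrt{b\log T}}{\log^2b}.$$
With tailored receivers of size $b^C$, the same holds with $R\ge c\,p'b/\log^2b$.

The receiver uses decision feedback. Suppose the symbol to be decided appears at lag $i$ in an unerased output. Subtracting the older symbols leaves $\sum_{j\le i}h_j\xi_j$, where $\xi_j$ is the symbol at lag $j$. The next lemma turns this number into a soft estimate of $\xi_i$.

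**Lemma 3.** Given integer taps of at most $b^A$ bits, one can compute weights $\eta_0,\ldots,\eta_\nu\in[0,1]$ and maps $\varphi_0,\ldots,\varphi_\nu$ in time $2^{O(\beta)}b^{O(1)}$, with the following properties. Each map can be evaluated within the same time bound. There are coefficients $a_{ij}$ such that, for every $\boldsymbol\xi\in\{\pm1\}^{i+1}$,
$$\varphi_i\Big(\sum_{j\le i}h_j\xi_j\Big)=\eta_i\xi_i+\sum_{j<i}a_{ij}\xi_j,\qquad\sum_{j<i}a_{ij}^2\le\eta_i.\tag{3}$$
The total weight $D=\sum_i\eta_i$ satisfies
$$H(Z)\le5D\log\Lambda,\qquad\text{where }\Lambda=4N^2\gamma(D+2)^2.\tag{4}$$

We construct the maps in Section IV-A and prove (4) in Section IV-B.

### A. Construction of the Detector

Let
$$\mathcal K_i=\Big\{\boldsymbol w\in\mathbb Z^{i+1}:\sum_{j\le i}h_jw_j=0\Big\}$$
be the lattice of integer relations among the first $i+1$ taps. We factor out short relations until the remaining ones are long enough for Lemma 2. A similar device is used to make arithmetic progressions proper [20].

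Call a lattice $M\subseteq\mathbb Z^{i+1}$ *primitive* if it contains all integer points of its real span. We build primitive lattices $M_i\subseteq\mathcal K_i$, starting from $M_{-1}=\{0\}$. At step $i$, set $M=M_{i-1}\times\{0\}$ and repeat the following.

1. Let $P$ be the orthogonal projection onto $M^\perp$, and let $d$ be the rank of the lattice $P\mathcal K_i$. If $d=0$, stop.
2. Run block reduction on $P\mathcal K_i$ to obtain a vector $P\boldsymbol w$ with $\boldsymbol w\in\mathcal K_i$. If $\|P\boldsymbol w\|>4N^2\gamma(d+1)^2$, stop.
3. Replace $M$ by $\mathbb Z^{i+1}\cap\operatorname{span}(M,\boldsymbol w)$.

Let $M_i$ and $P_i$ be the final lattice and projection.

Each replacement raises the rank of $M$ by one and multiplies its determinant, that is, its covolume, by at most $\|P\boldsymbol w\|$. There are thus at most $N$ replacements in total, and $\log\det M$ stays polynomially bounded. Keeping LLL-reduced bases keeps all numbers of polynomial length. On stopping, either $d=0$ or
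$$\lambda_1(P_i\mathcal K_i)>4N^2\gamma(d+1).\tag{5}$$

To define $\varphi_i$, write $\boldsymbol\xi=\boldsymbol1-2\boldsymbol v$ with $\boldsymbol v\in\{0,1\}^{i+1}$. The argument of $\varphi_i$ determines $\sum_jh_jv_j$. The extended Euclidean algorithm finds an integer vector $\boldsymbol v'$ with the same sum, so $\boldsymbol v'-\boldsymbol v\in\mathcal K_i$. Now
$$P_i\boldsymbol v'=P_i(\boldsymbol v'-\boldsymbol v)+P_i\boldsymbol v,\qquad\|P_i\boldsymbol v\|\le\sqrt N.$$
By (5) and Lemma 2(a), we can compute $P_i\boldsymbol v$. This is immediate if $d=0$.

Solving an integer linear system then gives an integer vector $\boldsymbol v''$ with $P_i\boldsymbol v''=P_i\boldsymbol v$. Since $M_i$ is primitive, $\boldsymbol v''-\boldsymbol v\in M_i$.

The last coordinates of the vectors in $M_i$ form a group $m_i\mathbb Z$, with $m_i\ge0$. There are two cases.

- If $m_i\ne1$, the relation $v_i''-v_i\in m_i\mathbb Z$ determines the bit $v_i$. We output $\xi_i$, and set $\eta_i=1$ and $a_{ij}=0$.
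- If $m_i=1$, we output the last coordinate of $P_i\boldsymbol\xi=P_i\boldsymbol1-2P_i\boldsymbol v$. Then $\eta_i=(P_i)_{ii}$ and $a_{ij}=(P_i)_{ij}$. Since $P_i$ is an orthogonal projection, $\sum_{j<i}a_{ij}^2=\eta_i-\eta_i^2$.

This proves (3).

### B. The Entropy Inequality

Let $J_i$ be the number of replacements at step $i$, and let $r_i=i+1-\operatorname{rank}M_i\ge0$. Then $r_{-1}=0$ and
$$r_i-r_{i-1}=1-J_i.$$

If $J_i=0$, then $m_i=0$ and $\eta_i=1$. There are therefore at most $D$ such steps. It follows that
$$r_i\le D,\qquad\sum_{i:J_i\ge2}J_i\le2\sum_{i:J_i\ge2}(J_i-1)\le2D.\tag{6}$$
In particular, every rank $d$ met in the construction is at most $D+1$. Each replacement thus increases $\log\det M$ by at most $\log\Lambda$.

We claim that a step with $J_i=1$ increases $\log\det M$ by at most $2\eta_i\log\Lambda$. This is clear if $\eta_i>1/2$.

Otherwise $m_i=1$. By primitivity, $M_i=(M_{i-1}\times\{0\})\oplus\mathbb Z\boldsymbol w$ for some $\boldsymbol w$ with last coordinate $1$. Let $\boldsymbol w^\perp$ be the component of $\boldsymbol w$ orthogonal to $M_{i-1}\times\{0\}$. Its last coordinate is also $1$. The last unit vector is orthogonal to $M_{i-1}\times\{0\}$, so its projection onto the span of $M_i$ has squared length $\|\boldsymbol w^\perp\|^{-2}$. Hence $\eta_i=1-\|\boldsymbol w^\perp\|^{-2}$, and
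$$\log\frac{\det M_i}{\det M_{i-1}}=\log\|\boldsymbol w^\perp\|=-\tfrac12\log(1-\eta_i)\le\eta_i,$$
where we used $\eta_i\le1/2$. This proves the claim. Together with (6), it gives
$$\log\det M_\nu\le4D\log\Lambda.\tag{7}$$

It remains to count the filter outputs. Since $M_\nu\subseteq\mathcal K_\nu$, the output is a function of $P_\nu\boldsymbol v$. This is a point of length at most $\sqrt N$ in the lattice $\Gamma=P_\nu\mathbb Z^N$. The lattice $\Gamma$ has rank $r=r_\nu$ and, by primitivity, determinant $1/\det M_\nu$.

Moreover, $\Gamma$ is generated by vectors of length at most one, so its Voronoi cell has radius at most $r/2$. The cells of the points in question therefore lie in an $r$-dimensional cube of side $2\sqrt N+r\le3N$. Comparing volumes shows that there are at most $(3N)^r\det M_\nu$ such points. By (6) and (7),
$$H(Z)\le D\log(3N)+4D\log\Lambda\le5D\log\Lambda.$$
This completes the proof of Lemma 3. ∎

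### C. Proof of Theorem 1

Take $\beta=\lfloor c\log T\rfloor$, so that $2\le\beta\le b$. For a filter in $\mathcal F$, (4) gives
$$b/2\le CD(1+D/\beta)\log b.$$
Hence $D\ge D_0:=c\sqrt{b\beta}/\log b$.

We combine interleaved multistage decoding [21] with a random coset [22]. A repetition code suffices. The message consists of $N$ signs $u_1,\ldots,u_N$. The frame has
$$J=\Big\lceil\frac{6e\ln N}{p'D_0}\Big\rceil$$
blocks. Each block contains the message followed by $N$ symbols $+1$. Every symbol of the frame is then multiplied by an independent uniform sign from the shared string. The rate is $1/(2J)$, which satisfies the claimed bound.

The receiver decides $u_1,u_2,\ldots$ in order. Assume that $u_1,\ldots,u_{t-1}$ are available. In each block, consider the outputs at positions $t+i$, $0\le i\le\nu$, and choose an unerased one with the largest weight $\eta_i$. All older symbols in its window are known. The receiver subtracts them, applies $\varphi_i$, and multiplies the result by the scrambling sign at position $t$. It adds the results from all blocks and takes the sign.

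Let $\eta^{(j)}$ be the weight chosen in block $j$, or zero if no output is available. Put $E=\sum_j\eta^{(j)}$. By (3), given the erasures, the decision statistic is $Eu_t$ plus a linear combination of independent uniform signs. The squared coefficients of that combination sum to at most $E$. Hoeffding's inequality bounds the conditional error probability by $e^{-E/2}$.

The $\eta^{(j)}$ are independent and identically distributed in $[0,1]$. To bound their mean $\mu$, thin the unerased outputs to density $p'$ and take the first survivor. Its weight is at most the maximum, so
$$\mu\ge\sum_ip'(1-p')^i\eta_i\ge p'D_0/e.$$
Since $e^{-x/2}\le1-x/3$ on $[0,1]$, a union bound over the first wrong decision gives a frame error probability of at most
$$N(1-\mu/3)^J\le1/N.$$
The receiver has circuit size $2^{O(\beta)}b^{O(1)}$, which is at most $T$ for suitable constants.

For a tailored receiver, run the construction of Section IV-A offline with exact shortest vectors and $\gamma=1$. Then (4) gives $D\ge cb/\log b$. By (5), each $\varphi_i$ can be evaluated in polynomial time through Lemma 2(b). The rest of the proof is unchanged. ∎

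## V. Achievable Rates for Random ISI Channels

Theorem 1 gains nothing from increasing $p$ beyond $1/N$. For random taps we can use every unerased output, and we can also tolerate AWGN.

**Theorem 2.** Consider Ensemble U or G, with $pN\ge4\ln N$. For $b^C\le T\le2^b$, there is a universal scheme of complexity $T$ with vanishing error probability and rate
$$R\ge\Big(1-\frac2N\Big)\min\Big\{1,\;c\,p\,\frac{\sqrt{b\log T}}{\log^2b}\Big\}.$$
With tailored receivers of size $b^C$, the same holds with $b$ in place of $\sqrt{b\log T}$.

*Proof.* Take $\beta=\lfloor c\log T\rfloor$ and set
$$n=N^2,\quad G=\Big\lceil\frac{4\ln N}{p}\Big\rceil\le N,\quad g=\Big\lfloor\frac{c\sqrt{b\beta}}{\log b}\Big\rfloor,\quad\Delta=\Big\lceil\frac Gg\Big\rceil.$$
Send uncoded data at the multiples of $\Delta$ up to $n-G$, and send $+1$ elsewhere. The rate is at least $(1-2/N)/\Delta$, as required.

The probability of $G$ consecutive erasures anywhere in the frame is at most $ne^{-pG}\le1/n$. We may therefore assume that there is no such run. With probability tending to one, all noise samples are also at most $N$ in magnitude and all taps at most $N2^b$.

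Process the unerased outputs in order. At each one, the undecided data form a vector $\boldsymbol u\in\{\pm1\}^d$, where $d\le g$. Their lags are all the nonnegative integers in one residue class modulo $\Delta$, up to some largest lag below $G$. Let $\boldsymbol a$ consist of the corresponding $\bar h_i$. Since the largest lag determines $\boldsymbol a$, at most $G$ different vectors $\boldsymbol a$ occur.

Subtract the known symbols from $\lfloor y_t\rfloor$, using the integer parts of the taps. This leaves $y'=\langle\boldsymbol a,\boldsymbol u\rangle+e'$ with $|e'|\le3N$. Thus $(\boldsymbol0,y')$ is within $\rho=4N$ of the point $(\boldsymbol u,\langle\boldsymbol a,\boldsymbol u\rangle)$ of the lattice
$$L_{\boldsymbol a}=\{(\boldsymbol w,\langle\boldsymbol a,\boldsymbol w\rangle):\boldsymbol w\in\mathbb Z^d\}.$$
Lemma 2(a) recovers $\boldsymbol u$ provided that $\lambda_1(L_{\boldsymbol a})>\lambda:=64N^2\gamma(g+1)$.

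Fix $\boldsymbol w\ne0$ and condition on all entries of $\boldsymbol a$ except one at which $\boldsymbol w$ is nonzero. This shows that $|\langle\boldsymbol a,\boldsymbol w\rangle|\le\lambda$ has probability at most $(2\lambda+1)2^{-b}$. Summing over $\boldsymbol w\in[-\lambda,\lambda]^d$ gives
$$\Pr\{\lambda_1(L_{\boldsymbol a})\le\lambda\}\le(2\lambda+1)^{g+1}2^{-b}.\tag{8}$$
If the constant in $g$ is small enough, then
$$(g+1)\log(2\lambda+1)=O\big(g\log b+g^2\beta^{-1}\log\beta\big)\le b/2.$$
All the lattices are therefore decodable, except with probability $G2^{-b/2}$.

For a tailored receiver, use Lemma 2(b), and apply (8) with $\lambda=8N^2$ and $g=\lfloor cb/\log b\rfloor$. ∎

## VI. A Converse for Universal Schemes

Let $\chi_k$ be a distribution on the integers in $[-k,k]$ that can be sampled in polynomial time. The usual choice is a discrete Gaussian of standard deviation $\sqrt k$, with its exponentially small tails removed.

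Draw $B$ uniformly from $\mathbb Z_{2^\ell}^{k\times k}$, and draw $\boldsymbol s,\boldsymbol e\in\mathbb Z^k$ with independent entries from $\chi_k$. The problem $\mathrm{LWE}(k,\ell)$ is to distinguish
$$(B,\;B\boldsymbol s+\boldsymbol e\bmod2^\ell)$$
from a uniform pair. This is the short-secret form [23] of Regev's problem [24]. The advantage of a circuit is the absolute difference of its two acceptance probabilities.

**Assumption 1.** For every fixed $0<\alpha<1$, circuits of size polynomial in $k$ have advantage $k^{-\omega(1)}$ against $\mathrm{LWE}(k,\lceil k^\alpha\rceil)$.

**Assumption 2.** There is $c_0>0$ such that, for all large $k$ and $3\log k\le\ell\le k$, circuits of size at most $2^{c_0k/\ell}$ have advantage less than $2^{-c_0k/\ell}$ against $\mathrm{LWE}(k,\ell)$.

Assumption 1 is the usual hardness of LWE with a subexponential ratio of modulus to noise. Assumption 2 is stronger. It says that the exponent of the known lattice attacks cannot be improved by much.

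**Theorem 3.** Consider a universal scheme of complexity $T$ and rate $R$, with error probability at most $1/2$ on Ensemble U or on Ensemble G.

(a) Under Assumption 1, if $T$ is bounded by a fixed polynomial in $b$, then $R\le p\,b^{1/2+\delta}$ for every fixed $\delta>0$ and all large $b$.

(b) Under Assumption 2, if $b\le T\le2^b$, then $R\le Cp\sqrt{b\log T}\,\log^2b$.

Both parts follow from an unconditional reduction.

**Lemma 4.** Let $k\ell\ge b$ and $10+\log N\le k\le2^{b-2}$. Put $F=4k\log(5Nk^2)$. If a scheme as in Theorem 3 has $R>8pF$, then some circuit of size polynomial in $T,b,k,\ell$ has advantage at least $1/(5N)$ against $\mathrm{LWE}(k,\ell)$.

To prove the lemma, we build from LWE samples a filter that looks typical but whose outputs carry at most $F$ bits each, whatever the code.

### A. Reduction for ISI Channels with Erasures

Write $b=\ell_1+\cdots+\ell_k$ with $0\le\ell_j\le\ell$. Put $q_j=2^{\ell_j}$ and $\omega_j=q_1\cdots q_{j-1}$. Given $\boldsymbol a_0,\ldots,\boldsymbol a_\nu\in\mathbb Z_{2^\ell}^k$, define
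$$h_i=\sum_{j=1}^k\omega_j\,(a_{ij}\bmod q_j).\tag{9}$$
If the $\boldsymbol a_i$ are independent and uniform, this is exactly Ensemble U.

Now let $\boldsymbol a_i=B\boldsymbol s_i+\boldsymbol e_i\bmod2^\ell$, with a common matrix $B$ and independent $\boldsymbol s_i,\boldsymbol e_i$. Let $\boldsymbol B_j$ be row $j$ of $B$, reduced modulo $q_j$. Since $q_j$ divides $2^\ell$,
$$a_{ij}\bmod q_j=\langle\boldsymbol B_j,\boldsymbol s_i\rangle+e_{ij}-q_jd_{ij}$$
for an integer $d_{ij}$ with $|d_{ij}|\le k^2+k+1\le2k^2$.

Thus $h_i$ is a linear function of $(\boldsymbol s_i,\boldsymbol e_i,\boldsymbol d_i)\in\mathbb Z^{3k}$, and this function is the same for every $i$. Consequently, $z_t$ is determined by
$$\sum_ix_{t-i}(\boldsymbol s_i,\boldsymbol e_i,\boldsymbol d_i)\in[-2Nk^2,2Nk^2]^{3k}.$$
The filter therefore has at most
$$(5Nk^2)^{3k}\tag{10}$$
possible outputs. Each unerased output carries at most $F$ bits about its input window, for any input distribution.

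Condition on the taps, the variables that generated them, the shared string, and the erasure pattern. All of these are independent of the message. The channel from input windows to outputs is memoryless, so the average conditional mutual information between the message and $\boldsymbol y$ is at most $pnF$. By Fano's inequality,
$$\Pr\{\text{correct decoding}\}\le\frac{pnF+1}{K}\le\frac14,\tag{11}$$
where we used $K>8pnF$ and $K\ge8$. With uniform $\boldsymbol a_i$, the success probability is at least $1/2$.

By averaging, some fixed message and shared string preserve this gap. We build them into a test circuit, together with the codeword if the encoder ignores $\boldsymbol h$. The circuit forms the taps (9), runs the encoder if needed, simulates the channel, and accepts if the receiver is correct. Simulating the erasures with a total error of at most $0.01$ leaves a gap of at least $1/5$.

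Finally, replace the $N$ uniform vectors by LWE vectors one at a time. One of these replacements changes the acceptance probability by at least $1/(5N)$. Given a single challenge $(B,\boldsymbol a)$, we put $\boldsymbol a$ in that position and generate the other vectors ourselves. This proves Lemma 4 for Ensemble U.

### B. Reduction for ISI Channels with Erasures and AWGN

We use the fact that a wide Gaussian is nearly uniform modulo a smaller period [25]. Let $Q=2^{b-\lceil\log k\rceil}$ and $s=2^b/Q\in[k,2k)$. For $h\sim\mathcal N(0,4^b)$, Poisson summation shows that $(h\bmod Q)/Q$ has density
$$1+2\sum_{j\ge1}e^{-2\pi^2s^2j^2}\cos(2\pi jx),\qquad0\le x<1.$$
Its total variation distance from the uniform law is at most $2e^{-2\pi^2k^2}$.

Use (9), with $\log Q$ in place of $b$, to produce integers $\tilde h_i\in[0,Q)$. Draw $f_i$ uniformly from $[0,1)$. Draw an integer $o_i$ with probability proportional to
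$$\exp\Big(-\frac{(Qo_i+\tilde h_i+f_i)^2}{2\cdot4^b}\Big),$$
and replace it by zero if $|o_i|>2k^2$. Set $h_i=Qo_i+\tilde h_i+f_i$.

If the $\boldsymbol a_i$ are uniform, the total variation distance between this filter and Ensemble G is at most
$$N\big(2e^{-2\pi^2k^2}+2e^{-k^2/8}\big)<0.01.$$
The second term accounts for the truncation.

If the $\boldsymbol a_i$ are LWE vectors, the count leading to (10) applies with one more coordinate, $o_i$. Hence $\sum_i(Qo_i+\tilde h_i)x_{t-i}$ takes at most $(5Nk^2)^{3k+1}$ values. The remaining signal $\sum_if_ix_{t-i}$ has magnitude at most $N$ and is observed in unit Gaussian noise. An unerased output therefore carries at most
$$(3k+1)\log(5Nk^2)+\tfrac12\log(1+N^2)\le F$$
bits, and (11) holds again.

The circuits read only $O(T)$ digits of the real variables, and these variables have densities bounded by one. Sampling with polynomially many digits thus reproduces both experiments within total variation $0.01$. The gap is still at least $1/5$, and the argument of Section VI-A applies. ∎

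### C. Proof of Theorem 3

For (a), choose $\alpha<1$ with $1/(1+\alpha)<1/2+\delta$. Take $k=\lceil b^{1/(1+\alpha)}\rceil$ and $\ell=\lceil k^\alpha\rceil$. The circuit of Lemma 4 would have polynomial size and inverse polynomial advantage in $k$. Assumption 1 therefore forces
$$R\le8pF=O\big(p\,b^{1/(1+\alpha)}\log b\big).$$

For (b), put $\tau=\log T$. Whenever $k,\ell\le b^3$, the circuit of Lemma 4 has size at most $2^{C'\tau}$ and advantage at least $2^{-C'\tau}$, for some constant $C'\ge c_0$. Take
$$\ell=\big\lceil\sqrt{b/\tau}+9\log b\big\rceil,\qquad k=\lceil C'\tau\ell/c_0\rceil.$$
Since $\tau\le b$, we have $k=O(\sqrt{b\tau}\log b)\le b^3$. Hence $3\log k\le\ell\le k$. Also $k\ell\ge\tau\ell^2\ge b$ and $k\ge9\log^2b$, so Lemma 4 applies. Since $c_0k/\ell\ge C'\tau$, Assumption 2 forces
$$R\le8pF=O\big(p\sqrt{b\tau}\,\log^2b\big).\qquad∎$$

## VII. Rates and Thresholds Under a Complexity Constraint

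We first make (1) precise for the class of all filters with a given output entropy.

**Corollary 1.** Let $pN\le1$ and $b^C\le T\le2^b$. Every filter in $\mathcal F$ has $I_{\rm s}\ge pb/(2e)$. Let $R^*(T)$ be the largest rate of a universal scheme of complexity $T$ with error probability at most $1/4$ on every filter in $\mathcal F$. Then
$$c\,p\,\frac{\sqrt{b\log T}}{\log^2b}\le R^*(T)\le Cp\sqrt{b\log T}\,\log^2b,$$
where the upper bound holds under Assumption 2.

*Proof.* Lemma 1(a) gives the SIR bound, and Theorem 1 gives the lower bound on $R^*(T)$. By Lemma 1(b), any such scheme has error probability at most $1/4+1/b$ on Ensemble U. Theorem 3(b) then applies. ∎

For random taps, the trade-off produces sharp erasure thresholds.

**Corollary 2.** In Ensemble U or G, let $N=b^2$ and $\varepsilon=1-b^{-\theta}$, with $0<\theta<2$ fixed. Table I gives the limit in probability of the SIR, and the limits of the best rates attainable with vanishing error probability.

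**TABLE I. Erasure thresholds for random ISI channels**

| | Tends to 1 | Tends to 0 |
|---|---|---|
| SIR | $\theta<1$ | $\theta>1$ |
| Tailored receiver, polynomial size | $\theta<1$ | $\theta>1$ |
| Universal scheme, polynomial $T$ | $\theta<1/2$ | $\theta>1/2$, under Assumption 1 |
| Universal scheme, $T=2^{b^\kappa}$, $0<\kappa<1$ | $\theta<(1+\kappa)/2$ | $\theta>(1+\kappa)/2$, under Assumption 2 |

*Proof.* The middle column follows from Lemma 1(b) and Theorem 2. For any input, an unerased output carries at most $b+O(\log b)$ bits on average over the taps. Together with Fano's inequality, this gives the first two entries of the last column. The other two follow from Theorem 3. ∎

In particular, for $1/2<\theta<1$, the channels support a rate tending to one, and small receivers attaining it exist. Under Assumption 1, no polynomial-time procedure can construct such a receiver from the taps, even if it may also design the code.

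The exponential cost of the BCJR algorithm is also nearly unavoidable. Take $N=b$ and $p=a/b$ for a fixed $a>0$. By Lemma 1(b), the SIR is at least $1-e^{-a}-o(1)$ with high probability. Under Assumption 2, Theorem 3(b) shows that any fixed positive rate requires
$$T\ge2^{\Omega(\nu/\log^4\nu)}.$$

The same construction limits the efficient evaluation of the SIR, which is obtained in [5] from a Markov chain of forward metrics.

**Corollary 3.** Under Assumption 1, no polynomial-time algorithm approximates the SIR within $0.49$ for every integer filter and rational erasure probability.

*Proof.* Take $N=b$, $p=1/\lceil b^{3/4}\rceil$, $k=\lceil b^{2/3}\rceil$, and $\ell=\lceil\sqrt k\rceil$. For uniform vectors in (9), Lemma 1(b) gives an SIR of $1-o(1)$ with high probability. For LWE vectors, Lemma 1(a) and (10) give an SIR of $o(1)$. An approximation algorithm would distinguish the two cases. The replacement argument of Section VI-A then contradicts Assumption 1. ∎

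## VIII. Conclusions

We have constructed a universal scheme of complexity $T$ that extracts $\sqrt{b\log T}$ bits per unerased output, up to logarithmic factors, from every integer filter with output entropy of order $b$. This holds for polynomially related channel parameters, for $b^C\le T\le2^b$, and for filters no longer than the mean spacing of the unerased outputs. For random taps, it extends to longer filters and to AWGN. Under the exponential LWE assumption, no universal scheme improves on it by more than logarithmic factors.

Two questions remain open. One is the corresponding trade-off for arbitrary filters that span many unerased outputs. The other is whether the SIR of every ISI channel with AWGN and no erasures can be approached with complexity polynomial in the memory.

## References

[1] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, 2013.

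[2] P. S. Nguyen, A. Yedla, H. D. Pfister, and K. R. Narayanan, "Spatially-coupled codes and threshold saturation on intersymbol-interference channels," arXiv:1107.3253, 2011.

[3] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled scalar recursions," arXiv:1204.5703, 2012.

[4] H. D. Pfister, N. Kashyap, J.-F. Chamberland, and G. Reeves, "Reed–Muller codes achieve the symmetric capacity on finite-state channels," arXiv:2604.15295, 2026.

[5] M. M. Mashauri, A. Graell i Amat, and M. Lentmaier, "On the universality of spatially coupled LDPC codes over intersymbol interference channels," arXiv:2404.10348, 2024.

[6] S. Verdú, "Computational complexity of optimum multiuser detection," *Algorithmica*, 1989.

[7] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," arXiv:2402.14645, 2024.

[8] A. C. Yao, "Theory and applications of trapdoor functions," in *Proc. FOCS*, 1982.

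[9] J. Bostanci, Y. Efron, T. Metger, A. Poremba, L. Qian, and H. Yuen, "Unitary complexity and the Uhlmann transformation problem," arXiv:2306.13073, 2023.

[10] J. J. Meyer, J. Rizzo, A. Raza, L. Leone, S. Jerbi, and J. Eisert, "The computational two-way quantum capacity," arXiv:2601.15393, 2026.

[11] C. Peikert and B. Waters, "Lossy trapdoor functions and their applications," in *Proc. STOC*, 2008.

[12] S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the learning with errors assumption," in *Proc. Innovations in Computer Science*, 2010.

[13] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, 1985.

[14] A. M. Frieze, "On the Lagarias–Odlyzko algorithm for the subset sum problem," *SIAM J. Comput.*, 1986.

[15] N. Gama and P. Q. Nguyen, "Finding short lattice vectors within Mordell's inequality," in *Proc. STOC*, 2008.

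[16] D. Aggarwal, J. Li, P. Q. Nguyen, and N. Stephens-Davidowitz, "Slide reduction, revisited: Filling the gaps in SVP approximation," in *Proc. CRYPTO*, 2020.

[17] D. Micciancio and P. Voulgaris, "A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations," *SIAM J. Comput.*, 2013.

[18] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, 1993.

[19] R. Kannan, "Minkowski's convex body theorem and integer programming," *Math. Oper. Res.*, 1987.

[20] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[21] H. D. Pfister, J. B. Soriaga, and P. H. Siegel, "On the achievable information rates of finite state ISI channels," in *Proc. IEEE GLOBECOM*, 2001.

[22] A. Kavčić, X. Ma, and M. Mitzenmacher, "Binary intersymbol interference channels: Gallager codes, density evolution, and code performance bounds," *IEEE Trans. Inf. Theory*, 2003.

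[23] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," in *Proc. CRYPTO*, 2009.

[24] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[25] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, 2007.
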